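\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\htheta}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
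\newcommand{\avg}{\frac1m\sum_{k=1}^m}

\title{A Short Proof of Contraction for\\
Communication-Efficient Accurate Statistical Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CEASE algorithms of Fan, Guo and Wang minimize a regularized empirical risk
whose data are spread over many machines. The main theorem of their paper gives an
explicit factor by which the error shrinks in each iteration, and a smaller factor
when the problem is smooth and the local solutions are averaged. This note proves
that theorem directly. We compare the new iterate with its radial projection onto
a sphere around the minimizer. The argument then needs one inequality for strongly
convex functions, the expansion of a square and, for averaging, Taylor's formula.
It uses neither the theory of proximal mappings nor a preliminary analysis of the
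algorithms without the proximal term. It also doubles the radius allowed for
initialization, weakens the condition on the tuning parameter, and reduces both
contraction factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of a distributed estimator is largely determined by how often the machines
have to communicate. Machines that sample from one population have loss functions
with nearly equal Hessians, so a local loss becomes a good substitute for the
global one after its gradient is corrected. This observation underlies the DANE
algorithm \citep{SSZ14} and the surrogate likelihood method \citep{JLY19}.

\citet{FGW23} study two algorithms of this kind, named CEASE, which allow a
nonsmooth penalty and include a proximal term of weight $\alpha$. Their main result,
Theorem~3.1, shows that the Euclidean error contracts in every iteration, assuming
strong convexity and similarity only on a ball around the
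solution.\footnote{Numbers of statements in \citet{FGW23} refer to the arXiv version
dated August 2021.} If $\rho$ measures strong convexity and $\delta\ll\rho$ measures
the discrepancy among the Hessians, a suitable $\alpha$ gives a factor of order
$\delta/\rho$. For smooth problems, averaging improves this to $(\delta/\rho)^2$ near
the solution. The proof has two layers. It first establishes a convergence theorem
for $\alpha=0$. It then applies that theorem to the subproblem of the proximal point
algorithm \citep{Roc76}, and transfers the result to the original problem through
properties of the proximal mapping and a scalar maximization.

Later analyses pursue other guarantees. \citet{YL20} treat variants of DANE with
line search or momentum, and \citet{HXB20} use Bregman divergences to obtain an
accelerated method. In both works a single machine solves the subproblem.
\citet{JRS24} treat DANE with averaging for differentiable losses, under global
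assumptions and with a proximal weight of at least twice the dissimilarity. When
the local losses are strongly convex, their number of rounds is linear in the ratio
of dissimilarity to strong convexity, whereas the bound of \citet{FGW23} is quadratic
in $\delta/\rho$. These results do not give the per-iteration factors above, and we
know of no proof of those factors other than the original one.

In this note we give a proof with a single layer. The exact proximal point, which is
defined implicitly, is replaced by an explicit point on the segment from the
minimizer to the new iterate. The three points are collinear, so the error is a known
radius plus one unknown length, and a linear inequality bounds that length. The proof
covers all $\alpha\ge0$ at once and yields a somewhat stronger theorem. We retain two
ideas from \citet[Lemmas E.2 and E.3]{FGW23}. One is to compare local and global
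subgradients through the similarity of Hessians. The other is that first-order errors
cancel on averaging, which for quadratic losses goes back to \citet{SSZ14}. We measure
the local errors in mean square, as \citet{JRS24} also do.

Section~\ref{sec:setup} recalls the algorithms. Section~\ref{sec:det} states the
results and compares the two proofs, and Section~\ref{sec:disc} comments on sharpness
and scope. Complete proofs are in the appendices.

As for notation, $[m]$ stands for $\{1,\dots,m\}$, and $\norm{\cdot}$ is the Euclidean
norm or the matrix norm it induces. The closed ball with center $\bx$ and radius $r$
is $B(\bx,r)$. The subdifferential of a convex function $h$ is $\partial h$.

\section{The CEASE algorithm}\label{sec:setup}

\subsection{Problem setup}

Machine $k\in[m]$ holds a convex, twice continuously differentiable loss
$f_k:\R^p\to\R$. All machines know a convex penalty $g:\R^p\to\R$, which need not be
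differentiable. The task is to solve
\[
\min_{\btheta\in\R^p}\{f(\btheta)+g(\btheta)\},\qquad f=\avg f_k .
\]

\subsection{Updates with and without averaging}

Fix $\alpha\ge0$ and an initial value $\btheta_0$. Once $\nabla f(\btheta_t)$ has been
communicated, machine $k$ can compute
\begin{equation}\label{eq:local}
\btheta_{t,k}=\argmin_{\btheta\in\R^p}\Big\{f_k(\btheta)+g(\btheta)
-\ip{\nabla f_k(\btheta_t)-\nabla f(\btheta_t)}{\btheta}
+\frac{\alpha}{2}\norm{\btheta-\btheta_t}^2\Big\}.
\end{equation}
\emph{CEASE} sets $\btheta_{t+1}=\btheta_{t,1}$, and \emph{CEASE with averaging} sets
$\btheta_{t+1}=\avg\btheta_{t,k}$. These are Algorithms~3 and~4 of \citet{FGW23}.
Their Algorithms~1 and~2 are the special cases with $\alpha=0$.

\section{Deterministic analysis}\label{sec:det}

\subsection{Contraction in general regimes}

We work under the assumptions of \citet{FGW23}, with the same numbering.

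\begin{defn}\label{def:sc}
For $c\ge0$, a convex function $h:\R^p\to\R$ is called $c$-strongly convex in a convex
set $\Omega$ when $h(\by)\ge h(\bx)+\ip{\bv}{\by-\bx}+\frac c2\norm{\by-\bx}^2$ for all
$\bx,\by\in\Omega$ and $\bv\in\partial h(\bx)$.
\end{defn}

\begin{ass}[Strong convexity]\label{ass:sc}
The minimum of $f+g$ is attained at a single point $\htheta$, and there are $\rho,R>0$
for which $f+g$ is $\rho$-strongly convex in $B(\htheta,R)$.
\end{ass}

\begin{ass}[Homogeneity]\label{ass:hom}
Each $k\in[m]$ satisfies $\norm{\nabla^2f_k-\nabla^2f}\le\delta$ throughout
$B(\htheta,R)$.
\end{ass}

Let $\rho_0$ be the largest $c\in[0,\rho]$ such that every $f_k+g$ is $c$-strongly
convex in $B(\htheta,R)$. Writing $f_k+g=(f+g)+(f_k-f)$ shows that
$\rho_0\ge\rho-\delta$. The next assumption enters only the result on averaging.

\begin{ass}[Smoothness of Hessian]\label{ass:lip}
The penalty $g$ belongs to $C^2(\R^p)$, and $\nabla^2(f+g)$ is $M$-Lipschitz on
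$B(\htheta,R)$ with respect to $\norm{\cdot}$.
\end{ass}

We take $\rho_0+\alpha>0$ and define
\[
q=\frac{\alpha}{\rho+\alpha},\qquad
\gamma=\frac{\delta}{\rho_0+\alpha},\qquad
\beta=\max\{1-q,\ \gamma\},
\]
\[
\gamma_t=\gamma\cdot\min\Big\{1,\ \frac{\delta}{\rho+\alpha}
\Big(1+\frac{M}{\rho_0+\alpha}\norm{\btheta_t-\htheta}\Big)\Big\}.
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:sc} and~\ref{ass:hom}, let $\btheta_0\in B(\htheta,R)$ and
$\gamma^2<\rho/(\rho+\alpha)$. Then each problem \eqref{eq:local} has a unique
solution, and the following hold for all $t\ge0$.
\begin{enumerate}
\item[(a)] With or without averaging,
\[
\norm{\btheta_{t+1}-\htheta}\le(q+\beta\gamma)\,\norm{\btheta_t-\htheta}.
\]
\item[(b)] With averaging, and under Assumption~\ref{ass:lip} as well,
\[
\norm{\btheta_{t+1}-\htheta}\le(q+\beta\gamma_t)\,\norm{\btheta_t-\htheta}.
\]
\item[(c)] The factors in (a) and (b) are smaller than one.
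\end{enumerate}
\end{thm}

Since $\beta^2\le1-q\le1-q^2$, the original statement is an immediate consequence.

\begin{cor}[Theorem 3.1 of \citealp{FGW23}]\label{cor:orig}
Under Assumptions~\ref{ass:sc} and~\ref{ass:hom}, let $\btheta_0\in B(\htheta,R/2)$ and
$\gamma^2<\rho/(\rho+2\alpha)$. Then (a), (b) and (c) hold with the two factors
replaced by
\[
\frac{\gamma\sqrt{\rho^2+2\alpha\rho}+\alpha}{\rho+\alpha}
\qquad\text{and}\qquad
\frac{\gamma_t\sqrt{\rho^2+2\alpha\rho}+\alpha}{\rho+\alpha},
\]
respectively.
\end{cor}

To interpret Theorem~\ref{thm:main}, draw the sphere of radius
$q\norm{\btheta_t-\htheta}$ around $\htheta$. A new iterate inside it needs no further
attention. For an iterate outside, let $\bw$ be its radial projection onto the sphere.
At $\bw$, the local objective in \eqref{eq:local} and its global counterpart have
outward slopes that differ by at most $\delta\norm{\btheta_t-\bw}$. The global slope is
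nonnegative, and its lower bound grows with $\norm{\btheta_t-\bw}$ fast enough to
absorb all of this difference beyond $\delta\beta\norm{\btheta_t-\htheta}$. Strong
convexity then limits how far the iterate can lie past $\bw$. This accounts for the
second summand of the factor.

The original proof compares the iterate with the exact proximal point instead.
In the numbering of \citet{FGW23}, it relies on
\begin{itemize}
\item a separate theorem for $\alpha=0$ (Theorem 3.2, through Lemmas E.2 and E.3),
whose hypotheses are checked again for a modified penalty on a recentered ball;
\item a local inversion lemma for subdifferentials (Lemma F.2);
\item firm nonexpansiveness of proximal mappings, a Pythagorean inequality for them,
and their contraction under local strong convexity (Lemma F.3);
\item the maximization of $z\mapsto z+\gamma_t\sqrt{1-z^2}$ over the possible relative
errors $z$ of the proximal point (Lemma E.1).
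\end{itemize}
Appendix~\ref{app:main} has no counterpart of the last two items. It makes the two
estimates of the first item directly for the given $\alpha$, and it replaces the second
item with the fact that a local minimizer of a convex function is global. The ball is
never recentered, which is why $R/2$ becomes $R$.

The guidelines for tuning $\alpha$ in Corollaries 3.1 and 3.2 of \citet{FGW23} follow as
well. The constant $5/9$ below improves on their $1/10$, and its derivation needs no
division into cases.

\begin{cor}\label{cor:alpha}
Under Assumptions~\ref{ass:sc} and~\ref{ass:hom}, let $\btheta_0\in B(\htheta,R)$.
Theorem~\ref{thm:main} applies in each of the following situations.
\begin{enumerate}
\item[(a)] If $\alpha\ge4\delta^2/\rho$, then
$q+\beta\gamma\le1-\frac{5\rho}{9(\rho+\alpha)}$.
\item[(b)] If $\delta<\rho/2$ and $\alpha\le C\delta^2/\rho$ with $C\ge0$, then
$q+\beta\gamma\le(C+2)\delta/\rho$. Under Assumption~\ref{ass:lip}, we also have
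$q+\beta\gamma_t\le(C+6)(\delta/\rho)^2$ whenever $M\norm{\btheta_t-\htheta}\le\rho$.
\end{enumerate}
\end{cor}

\subsection{Contraction in large-sample regimes}

When the local samples are large enough that $\delta<\rho_0$, the proximal term can be
dropped. Putting $\alpha=0$ in Theorem~\ref{thm:main} gives $q=0$,
$\gamma=\delta/\rho_0$ and $\beta=1$. Hence for $\btheta_0\in B(\htheta,R)$ the two
factors are
\[
\frac{\delta}{\rho_0}\qquad\text{and}\qquad
\frac{\delta}{\rho_0}\min\Big\{1,\ \frac{\delta}{\rho}
\Big(1+\frac{M}{\rho_0}\norm{\btheta_t-\htheta}\Big)\Big\}.
\]
This is exactly Theorem 3.2 of \citet{FGW23}. It was an ingredient of their proof, and
here it is a special case.

\section{Discussions}\label{sec:disc}

The condition $\gamma^2<1-q$ of Theorem~\ref{thm:main} is within a factor of two of the
best possible one. To see this, take $p=m=2$ and $g=0$, and let $f_1,f_2$ be
$\frac12(\rho\theta_1^2+K\theta_2^2)\pm\delta\theta_1\theta_2$ with $K$ large. A step of
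CEASE without averaging multiplies $\btheta_t$ by
\[
\begin{pmatrix}\rho+\alpha&\delta\\ \delta&K+\alpha\end{pmatrix}^{-1}
\begin{pmatrix}\alpha&\delta\\ \delta&\alpha\end{pmatrix}
\ \longrightarrow\
\frac1{\rho+\alpha}\begin{pmatrix}\alpha&\delta\\0&0\end{pmatrix}
\qquad(K\to\infty).
\]
In this limit $\rho_0\to\rho$, and the limiting matrix has norm $\sqrt{q^2+\gamma^2}$.
So if the error is to shrink in every iteration, the threshold for $\gamma^2$ cannot
exceed $1-q^2$, which is less than $2(1-q)$.

This note concerns only the deterministic theory. The guarantees of
\citet[Section 4]{FGW23} for generalized linear models also use a concentration bound
for $\delta$, which we have not revisited.

\appendix
\section*{Appendices}

Appendix~\ref{app:proofs} proves the statements of Section~\ref{sec:det}.
Appendix~\ref{app:lemma} records the one standard inequality on which they rest. We
freely use that a finite convex function on $\R^p$ has a subgradient at every point, and
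that subdifferentials of such functions add \citep[Theorems 23.4 and 23.8]{Roc70}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The hypothesis $\gamma^2<1-q$ gives $\gamma<1$, and therefore
$\beta\gamma=\max\{(1-q)\gamma,\gamma^2\}<1-q$. Since $\gamma_t\le\gamma$, this
proves~(c). By induction, it remains to analyze one step from a point
$\bx=\btheta_t$ of $B=B(\htheta,R)$.

Dividing the $f_k$, $g$ and $\alpha$ by a positive constant divides
$\rho,\rho_0,\delta,M$ by the same constant. It changes neither the iterates nor
$q,\gamma,\beta,\gamma_t$. After such a scaling and a translation, we may assume that
$\rho+\alpha=1$ and $\htheta=\bzero$. Then
\[
q=\alpha,\qquad 0<\rho\le\beta,\qquad \delta\le\gamma\le\beta .
\]
Write $r=\norm{\bx}$ and $\be_k=\nabla f_k-\nabla f$. The maps $\be_k$ sum to zero, and
they are $\delta$-Lipschitz on $B$ by Assumption~\ref{ass:hom}. Let $\Phi_k$ be the
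objective in \eqref{eq:local}, and let $\Phi=f+g+\frac\alpha2\norm{\cdot-\bx}^2$. Then
$\Phi_k$ is $(\rho_0+\alpha)$-strongly convex in $B$, and
\begin{equation}\label{eq:subdiff}
\partial\Phi_k(\btheta)=\partial\Phi(\btheta)+\be_k(\btheta)-\be_k(\bx).
\end{equation}
Let $\by_k$ minimize $\Phi_k$ over the compact set $B$. We will see that
$\by_k=\btheta_{t,k}$.

\paragraph{Estimates on the sphere.}
Given a unit vector $\bu$, put $\bw=\alpha r\bu$, an interior point of $B$. Pick
$\bxi\in\partial(f+g)(\bw)$, taking $\bxi=\bzero$ if $\bw=\bzero$, and set
\[
\bv=\bxi+\alpha(\bw-\bx)\in\partial\Phi(\bw),\qquad
a=\ip{\bv}{\bu},\qquad d=\norm{\bx-\bw}.
\]
Lemma~\ref{lem:secant} for $f+g$ gives $\ip{\bxi}{\bu}\ge\rho\alpha r$. As
$\rho+\alpha=1$, it follows that $a\ge\alpha(r-\ip{\bx}{\bu})\ge0$ and
\[
d^2=\rho^2r^2+2r\alpha\,(r-\ip{\bx}{\bu})\le\beta^2r^2+2ra\le(\beta r+a/\beta)^2 .
\]
Consequently,
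\begin{equation}\label{eq:global}
\varepsilon d-a\le\varepsilon\beta r\qquad\text{for every }\varepsilon\in[0,\beta].
\end{equation}
Lemma~\ref{lem:secant} for $\Phi_k$, with the subgradient $\bv+\be_k(\bw)-\be_k(\bx)$
at $\bw$, gives
\begin{equation}\label{eq:machine}
(\rho_0+\alpha)\norm{\by_k-\bw}^2\le\delta d\,\norm{\by_k-\bw}-\ip{\bv}{\by_k-\bw}.
\end{equation}
Parts (a) and (b) come from two choices of $\bu$.

\paragraph{Part (a).}
Fix $k$ and let $s=\norm{\by_k}-\alpha r$. If $s>0$, choose $\bu=\by_k/\norm{\by_k}$, so
that $\by_k-\bw=s\bu$. Dividing \eqref{eq:machine} by $s$ and using \eqref{eq:global},
we get
\[
(\rho_0+\alpha)s\le\delta d-a\le\delta\beta r .
\]
Whatever the sign of $s$, we conclude that $\norm{\by_k}\le(\alpha+\beta\gamma)r<R$.
Thus $\by_k$ is a local minimizer of the convex function $\Phi_k$ on $\R^p$, and hence a
global one. It is the only one, because $\Phi_k$ is strongly convex near it. So
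$\by_k=\btheta_{t,k}$. The bound holds for every $k$ and therefore for the average, which
proves~(a).

\paragraph{Part (b).}
Let $\bar\by=\avg\by_k$, and now let $s=\norm{\bar\by}-\alpha r$. We must show that
$s\le\beta\gamma_tr$, so we may assume $s>0$. By (a) we may also assume
$\gamma_t<\gamma$, in which case $\gamma_t=\gamma(\delta+M\gamma r)$. Choose
$\bu=\bar\by/\norm{\bar\by}$, so that $\bar\by-\bw=s\bu$, and put
$\tau=(\avg\norm{\by_k-\bw}^2)^{1/2}$. Averaging \eqref{eq:machine} over $k$ gives
$(\rho_0+\alpha)\tau^2\le\delta d\tau-as\le\delta d\tau$. Hence $\tau\le\gamma d$.

From $\nabla\Phi_k(\by_k)=\bzero$, \eqref{eq:subdiff} and $\sum_k\be_k=\bzero$, we have
\[
\avg\nabla\Phi(\by_k)=\avg[\be_k(\bx)-\be_k(\by_k)]=\avg[\be_k(\bw)-\be_k(\by_k)] .
\]
The right side has norm at most $\delta\tau$. By Taylor's formula at $\bw$ and
Assumption~\ref{ass:lip}, the left side is within $M\tau^2/2$ of
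$\bv+s\nabla^2\Phi(\bw)\bu$. Take the inner product with $\bu$. Since
$\nabla^2\Phi(\bw)\succeq(\rho+\alpha)\mathbf I=\mathbf I$ and $d\le2r$,
\[
a+s\le\delta\tau+\frac M2\tau^2\le\gamma d\,(\delta+M\gamma r)=\gamma_td .
\]
Now \eqref{eq:global} yields $s\le\gamma_td-a\le\beta\gamma_tr$. \qed

\subsection{Proof of Corollary \ref{cor:orig}}

The hypotheses imply those of Theorem~\ref{thm:main}. Moreover,
\[
\beta^2=\max\{(1-q)^2,\gamma^2\}\le1-q\le1-q^2
=\frac{\rho^2+2\alpha\rho}{(\rho+\alpha)^2},
\]
so the factors of the theorem are at most those of the corollary. The latter are below
one because $\gamma_t\le\gamma$ and $\gamma^2(\rho^2+2\alpha\rho)<\rho^2$. \qed

\subsection{Proof of Corollary \ref{cor:alpha}}

Scale again so that $\rho+\alpha=1$. Then $\rho_0+\alpha\ge1-\delta$, and the condition of
Theorem~\ref{thm:main} reads $\gamma^2<\rho$.

In (a) we have $\delta\le\frac12\sqrt{\alpha\rho}\le\frac14$, so
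$\gamma\le\frac23\sqrt{\alpha\rho}\le\frac13$. Both $\gamma^2$ and $\rho\gamma$ are then
at most $4\rho/9$. Thus the condition holds, and $q+\beta\gamma\le1-\rho+4\rho/9$.

In (b) we have $\rho_0+\alpha>\frac12$, so $\gamma\le2\delta<\rho\le1$. Thus the condition
holds, and $\beta\le1$. If $M\norm{\btheta_t-\htheta}\le\rho$, then also
$\gamma_t\le2\delta^2(1+2\rho)\le6\delta^2$. Both bounds now follow from
$\delta\le\delta/\rho\le1$ and $q\le C(\delta/\rho)^2$. \qed

\section{A technical lemma}\label{app:lemma}

\begin{lem}\label{lem:secant}
Let a convex function $h:\R^p\to\R$ be $c$-strongly convex in a closed ball $B$, and let
$\by$ minimize $h$ over $B$. Then $\ip{\bv}{\bw-\by}\ge c\norm{\bw-\by}^2$ for all
$\bw\in B$ and $\bv\in\partial h(\bw)$.
\end{lem}

\begin{proof}
The first-order condition for minimizing a finite convex function over a convex set
\citep[Theorem 27.4]{Roc70} provides $\bzeta\in\partial h(\by)$ with
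$\ip{\bzeta}{\bw-\by}\ge0$ for all $\bw\in B$. Adding the inequalities of
Definition~\ref{def:sc} for $\bzeta$ at $\by$ and for $\bv$ at $\bw$ gives
$\ip{\bv-\bzeta}{\bw-\by}\ge c\norm{\bw-\by}^2$. The claim is the sum of these two bounds.
\end{proof}

\end{document}
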